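# Threshold Factor Models without a Threshold Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study threshold factor models in which the threshold variable is unobserved and no candidates for it are available. No model is specified for the switching or for the factors. The noise is independent of the past and of the current factors and regime, and has an unknown, time-invariant distribution in each regime. We prove that the number of regimes, the number of factors and every loading space are identified. This requires that polynomials in the factors be predictable within each regime, and that moments exist, up to an order that depends only on a bound for the number of regimes. For stationary mixing series of fixed dimension with all moments finite, under a polynomial form of predictability, cross moments of sufficiently high degree give root-$n$ consistent estimators. For growing dimension $p$ and factor strength $\delta$, under a stronger rank condition, we determine the minimax rate for two regimes. It is $p^{2\delta}n^{-1/2}$ if the regimes share one noise distribution, and $p^{3\delta}n^{-1/2}$ if the noise is Gaussian with a switching covariance matrix. The known rate with an observed threshold variable is $p^{\delta}n^{-1/2}$.

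## 1 Introduction

Factor models are a standard way to reduce the dimension of a large panel of time series. They write the $p\times1$ observation as
$$y_t=Ax_t+\varepsilon_t,\qquad t=1,\dots,n,$$
with a few latent factors $x_t$. There are two traditions for telling the two terms apart. One takes the factors to be pervasive and the noise to be weakly correlated across series (Bai and Ng, 2002). The other takes the noise to be serially uncorrelated and leaves its cross-sectional correlation free (Peña and Box, 1987; Lam, Yao and Bathia, 2011). We work in the second.

Liu and Chen (2020), henceforth LC, let the loading matrix switch when an observed variable $z_t$ crosses a threshold. If the squared singular values of the loadings are of order $p^{1-\delta}$, they estimate the loading spaces at rate $p^{\delta}n^{-1/2}$. They regard finding $z_t$ as the most important step of the analysis, and often the hardest (their Remark 4). They note that two regimes with $k$ factors can be rewritten as one regime with $2k$ factors, which conceals the switching (Remark 5). They leave the detection of switching open (Remark 6). Their search for $z_t$ starts from the hidden-regime model of Liu and Chen (2016), whose asymptotic theory treats the regimes as known. Behind these points lies one question: does the series itself determine the loading spaces of its regimes?

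The first tradition has a positive answer. Massacci (2017) treats an observed threshold variable, and Urga and Wang (2023) and Barigozzi and Massacci (2022) treat hidden regimes. There the noise averages out across series. In the second tradition it may dominate the signal along the loading directions, so that single observations cannot be classified.

The question is also related to subspace clustering. Vidal, Ma and Sastry (2005) recover a union of subspaces from the polynomials that vanish on it. González-Sanz et al. (2025) correct such polynomials for Gaussian noise of known covariance. Chakraborty and Nguyen (2026) allow component-specific noise from a prescribed family. Gassiat, Le Corff and Lehéricy (2022) and Hälvä et al. (2021) remove noise of unknown distribution, but require it to be independent of the signal. That requirement fails when the noise distribution switches with the loadings, as it does in LC.

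We prove three results. The exact conditions are in Appendix A.1.

1. **Identification (Theorem 1).** Suppose that low-degree polynomials in the factors are integrable and predictable within each regime. Then the loading spaces and the numbers of regimes and factors are identified. The noise distributions are unknown and may differ between regimes. The switching may be Markovian, self-exciting or serially independent.
2. **Estimation (Theorem 2).** For stationary mixing series of fixed dimension with all moments finite, and with predictability by polynomials of lagged observations, the spaces can be estimated at rate $n^{-1/2}$. Both numbers are selected consistently. The degrees used by the estimator must be large enough, depending on the model.
3. **Optimal rates (Theorems 3 and 4).** Let $p$ grow and impose a rank condition across regimes. With $K\ge2$ regimes and a common noise distribution, the minimax rate is $p^{K\delta}n^{-1/2}$. With two regimes and switching Gaussian noise, it is $p^{3\delta}n^{-1/2}$.

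The main tool is an algebraic lemma. Whatever the noise distributions are, some polynomial in $y_t$ has conditional mean zero in all regimes at once, and its leading form is a product of prescribed linear forms. Moment functions that are free of a latent distribution are familiar from functional differencing (Bonhomme, 2012). Our existence proof uses good filtrations from the theory of $D$-modules (Hotta, Takeuchi and Tanisaki, 2008), and is given in full.

Unlike LC, we assume independence of the noise rather than zero correlation, and we do not let its distribution vary over time within a regime. We estimate the loading spaces, not the path of the regimes.

Section 2 states the model and the identification theorem. Section 3 develops the estimation procedure, and Section 4 gives the lower bounds. Conditions and proofs are in the Appendix.

## 2 Threshold factor model with an unobserved threshold variable

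Let $x_t$ be a $k\times1$ factor process and $-\infty=r_0<r_1<\dots<r_K=\infty$. We observe only
$$y_t=A_ix_t+\varepsilon_{t,i}\quad\text{if } r_{i-1}\le z_t<r_i,\qquad i=1,\dots,K. \tag{1}$$
Write $s_t$ for the regime, $I_{t,i}=I(s_t=i)$, and $V_i$ for the column space of $A_i$. The $V_i$ are distinct but may intersect. Since $z_t$ is unrestricted, (1) includes Markov switching and structural breaks.

Let $\Pi_V$ be the orthogonal projection onto $V$, and put $\Delta(V,U)=\|(I-\Pi_U)\Pi_V\|_2$. On $k$-dimensional spaces $\Delta$ is a metric, within a factor $k^{1/2}$ of the distance used by LC. It equals 1 if $\dim V>\dim U$. The *leading form* of a polynomial is its homogeneous part of highest degree. The letters $c$ and $C$ denote positive constants.

Call a polynomial $P$ *null in regime $i$* if $EP(v+\varepsilon_{t,i})=0$ for all $v\in V_i$. If $P$ is null in every regime, then $P(y_t)$ has mean zero given the past, however the regimes are chosen.

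For example, take two regimes with noise $N(0,\Sigma_i)$, choose $b_i\perp V_i$, and put $w_i=b_i'y$. The product $w_1w_2$ has conditional mean $b_1'\Sigma_ib_2$ in regime $i$, so in general no centering makes it null in both. However,
$$w_1w_2^2-(b_2'\Sigma_2b_2)\,w_1-2(b_1'\Sigma_1b_2)\,w_2 \tag{2}$$
is null in both. Its leading form vanishes on $V_1\cup V_2$ and does not involve the noise. Analogues of (2) for arbitrary noise give the following theorem.

**Theorem 1.** *For each $J\ge1$ there is an integer $m_J$, depending only on $J$, with the following property. Consider two models (1), with $K$ and $\tilde K$ regimes, that satisfy Condition 1 and give the same distribution to $(y_1,\dots,y_n)$. Put $J=K+\tilde K-1$, and let the factors and noise of both have finite moments of order $m_J$.*

*(a) If the first model satisfies Condition 2 of order $m_J$, then each of its loading spaces is contained in a loading space of the second.*

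*(b) If both do, they have the same number of regimes, the same number of factors, and the same loading spaces up to order.*

*If all the noise is centered Gaussian, $m_J$ may be replaced by $2^J-1$.*

**Remark 1.** Condition 2 says that no nonzero $g(x_t)I_{t,i}$, with $g$ a polynomial of the given degree, is a martingale difference with respect to the observed past. It concerns one regime at a time. Proposition 1 verifies it for Gaussian autoregressive factors, with exogenous or self-exciting regimes.

**Remark 2.** A rank condition on linear cross moments is not enough. Let the signal be a Markov chain on four linearly independent vectors, with a generic transition matrix, and add i.i.d. noise. Each of the three ways of pairing the vectors gives a model with $K=k=2$ whose lag-one factor cross moment matrices are all nonsingular. The three models have different loading spaces and the same distribution.

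**Remark 3.** Theorem 1 resolves the ambiguity in Remark 5 of LC. In the one-regime representation with $2k$ factors, a nonzero quadratic polynomial of the factors vanishes identically. That representation therefore violates Condition 2.

## 3 Estimation procedure without a threshold variable

### 3.1 The objective function

Put $\bar y_t=p^{-1/2}y_t$. From now on nullity refers to this rescaled series. Fix integers $m\ge1$, $q\ge0$ and $h_0\ge1$, and let $\Phi(y)$ stack $1,y,y^{\otimes2},\dots,y^{\otimes(m+q)}$. For a polynomial $P$, let $\|P\|$ be the smallest Euclidean norm of a vector $a$ with $P=a'\Phi$. Define
$$\hat\Gamma(P)=\Big(\frac1{n-h}\sum_{t=h+1}^nP(\bar y_t)\Phi(\bar y_{t-h})\Big)_{1\le h\le h_0},\qquad \Gamma(P)=E\hat\Gamma(P).$$

Let $\mathcal L$ be the space of differential operators
$$L=\sum_{|\beta|\le q}P_\beta(y)\,\partial^\beta,\qquad \deg P_\beta\le m,$$
with $\|L\|^2=\sum_\beta\|P_\beta\|^2$. Let $L^*$ be the part of $P_0$ of degree $m$. Put
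$$\hat H(L)=\sum_{|\beta|\le q}\|\hat\Gamma(Ly^\beta)\|^2,$$
where $Ly^\beta$ is the polynomial obtained by applying $L$ to the monomial $y^\beta$. Define $H(L)$ in the same way from $\Gamma$. For a subspace $V$, the objective function is
$$\hat G(V)=\max_{v\in V,\ \|v\|=1}\ \sup_{0\ne L\in\mathcal L}\ \frac{|L^*(v)|}{\{\|L\|^2+n\hat H(L)\}^{1/2}}. \tag{3}$$

If $v$ lies outside the loading spaces, some operator that produces only null polynomials has $L^*(v)\neq0$, so the ratio stays away from zero. If $v$ lies in a loading space, $L^*(v)\ne0$ forces serial dependence, and the ratio is small. No noise parameter is estimated.

When $q=0$, an operator is simply a polynomial. The supremum in (3) is then
$$\big\|(I+n\hat M)^{-1/2}(0,\dots,0,v^{\otimes m})\big\|,\qquad \hat M=\sum_{h=1}^{h_0}\hat\Sigma(h)\hat\Sigma(h)',$$
where $\hat\Sigma(h)$ is the lag-$h$ sample cross moment matrix of $\Phi(\bar y_t)$. This combines the matrix used by LC with a regularized Christoffel function (Pauwels, Putinar and Lasserre, 2021). Taking $q>0$ removes the need for the regimes to be serially dependent.

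### 3.2 Estimation of the loading spaces and the numbers of regimes and factors

Choose $\lambda_n>0$ and proceed as follows.

1. Let $\hat k$ be the largest dimension of a subspace with $\hat G(V)\le\lambda_n^2$.
2. For $j=1,2,\dots$, minimize $\hat G$ over the $\hat k$-dimensional subspaces at distance at least $\lambda_n$ from $\hat V_1,\dots,\hat V_{j-1}$. Accept the minimizer as $\hat V_j$ if its value is at most $\lambda_n^2$, and stop otherwise.
3. Let $\hat K$ be the number of accepted spaces.

We say that the procedure *attains the rate* $\epsilon_n$ if, whenever $\lambda_n\to0$ and $\epsilon_n/\lambda_n^2\to0$, we have after relabeling
$$P(\hat k=k,\ \hat K=K)\to1,\qquad \max_i\Delta(\hat V_i,V_i)=O_p(\epsilon_n). \tag{4}$$
For instance, $\lambda_n=1/\log n$ is admissible when $\epsilon_n$ decays like a power of $n$.

**Theorem 2.** *Fix $p$ and a model satisfying Conditions 1, 3 and 4. For every sufficiently large $m$, and then every sufficiently large $q$, the procedure attains the rate $n^{-1/2}$.*

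**Remark 4.** Declaring that switching exists when $\hat K\ge2$ makes both error probabilities tend to zero. This gives a consistent answer to the detection problem in Remark 6 of LC, though not a test with a calibrated level.

### 3.3 When the dimension grows

Let $k$ and $K$ be fixed, and let $J\ge\max(K,2)$ be known. We take $q=0$ and consider two cases.

- **(A)** All regimes have the same noise distribution, which is otherwise unknown. Take $m=J$.
- **(B)** The noise in regime $i$ is $N(0,\Sigma_i)$, with $\Sigma_i$ unknown. Take $m=2^J-1$ and restrict $\mathcal L$ to odd polynomials.

**Theorem 3.** *In case (A) or (B), suppose that Conditions 1, 3, 5 and 6 hold and that $\epsilon_n=p^{m\delta}n^{-1/2}\to0$. Then the procedure attains the rate $\epsilon_n$, uniformly over the models that satisfy the conditions with given constants.*

For strong factors, $\delta=0$, the rate is $n^{-1/2}$ however fast $p$ grows.

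## 4 The cost of not observing the threshold variable

**Theorem 4.** *Let $k\ge1$. Consider case (A) with $K=J=m\ge2$ and $p\ge2k$, or case (B) with $K=J=2$, $m=3$ and $p\ge k+1$. For all $n>h_0$, all such $p$ and all $\delta\in[0,1]$, there are two models with the following properties.*

*(a) They have Gaussian noise whose covariance matrices have bounded entries. They satisfy Conditions 1, 3, 5 and 6 with constants free of $n$, $p$ and $\delta$.*

*(b) They share the distribution of $\{(x_t,z_t)\}$, which does not depend on $p$ or $\delta$.*

*(c) For every $k$-dimensional estimator $\hat V$ based on $y_1,\dots,y_n$, under one of the two models*
$$P\Big\{\min_i\Delta(\hat V,V_i)\ge c\min(1,\,p^{m\delta}n^{-1/2})\Big\}\ge\frac14,$$
*where $c>0$ is free of $n$, $p$ and $\delta$.*

Thus Theorem 3 is minimax optimal in these cases, over any class whose constants admit the two models. For two regimes of strength $\delta$ the rates are as follows.

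| Threshold variable | Noise | Rate | Consistency |
|---|---|---|---|
| observed (LC) | switching Gaussian | $p^{\delta}n^{-1/2}$ | if $n\gg p^{2\delta}$ |
| unobserved | common | $p^{2\delta}n^{-1/2}$ | if and only if $n\gg p^{4\delta}$ |
| unobserved | switching Gaussian | $p^{3\delta}n^{-1/2}$ | if and only if $n\gg p^{6\delta}$ |

The gap is due to the missing variable. In the models of Theorem 4, the matrix $(np)^{-1}\sum_ty_ty_{t-1}'I_{t,i}I_{t-1,i}$ has a mean with column space $V_i$ and nonzero singular values of order $p^{-\delta}$. Its sampling error is $O_p(n^{-1/2})$. With the regimes observed, its singular vectors therefore attain the first rate in these same models.

**Remark 5.** The two models are not stationary, which LC also allow. In case (B) their two loading spaces share $k-1$ directions. For switching Gaussian noise with $K\ge3$, our bounds place the exponent of $p^\delta$ between $K$ and $2^K-1$, and we do not determine it.

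## Appendix A.1 Regularity Conditions

**Condition 1.** The $A_i$ have rank $k$, with $1\le k<p$, and distinct column spaces. The distribution of $\varepsilon_{t,i}$ depends only on $i$, and $\varepsilon_{t,i}$ is independent of $(x_t,s_t,y_1,\dots,y_{t-1})$.

**Condition 2 (of order $m$).** For each $i$ and each nonzero polynomial $g$ of degree at most $m$, there is $t\le n$ such that $E\{g(x_t)I_{t,i}\mid y_1,\dots,y_{t-1}\}$ is not almost surely zero.

**Condition 3.** For some $\gamma>2$, the series $y_t$ is $\alpha$-mixing with $\sum_t\alpha(t)^{1-2/\gamma}\le C$. The moments of order $2(m+q)\gamma$ of $\|x_t\|$ and $p^{-1/2}\|\varepsilon_{t,i}\|$ are at most $C$, and $\|A_i\|_2^2\le Cp$.

**Condition 4.** The process $(y_t,x_t,s_t)$ is strictly stationary, and the factors and noise have all moments. For each $i$ and each nonzero polynomial $g$, there are $h\le h_0$ and a polynomial $W$ with $E\{g(x_t)I_{t,i}W(y_{t-h})\}\ne0$.

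**Condition 5.** The smallest eigenvalue of each $A_i'A_i$ is at least $cp^{1-\delta}$, with $\delta\in[0,1]$. Also $\Delta(V_i,V_j)\ge d>0$ for $i\ne j$.

**Condition 6.** For every $P\in\mathcal L$, with $g_i(x)=EP\{p^{-1/2}(A_ix+\varepsilon_{t,i})\}$,
$$\|\Gamma(P)\|\ge c\,p^{-m\delta/2}\max_i\|g_i\|.$$

Condition 6 is a polynomial version of the rank condition of LC. The factor $p^{-m\delta/2}$ is the size of a signal term of degree $m$ in $\bar y_{t-h}$.

To give primitive conditions, call $(x_t,s_t)$ *persistent* if there is $h\le h_0$ such that, for all polynomials $g_1,\dots,g_K$ of degree at most $m$,
$$\frac1{n-h}\sum_{t>h}E\{g_{s_t}(x_t)\,g_{s_{t-h}}(x_{t-h})\}\ge c\max_i\|g_i\|^2. \tag{5}$$
Suppose that $(x_t,z_t)$ is a stationary reversible Markov chain with an injective transition operator, and that $x_t$ has a density and finite moments in each regime. Then (5) holds with $h=2$, because its left side is the squared norm of a one-step conditional expectation. This covers the independent Gaussian autoregressions in Examples 1 and 2 of LC.

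**Proposition 1.** *Assume Condition 1. Let the noise be serially independent and independent of $\{x_t\}$.*

*(a) Let $x_t$ be a centered stationary Gaussian VAR(1) with nonsingular coefficient and innovation covariance matrices. Let each regime have positive probability at some time $2\le t\le n$. Then Condition 2 holds at every order in either of these cases:*

- *(i) $\{s_t\}$ is stationary and independent of the factors and noise, $(A_1,\dots,A_K)$ has full column rank, and the noise has all moments. Here Condition 4 also holds.*
- *(ii) $s_t$ is a function of $y_1,\dots,y_{t-1}$, and the noise is nonsingular Gaussian.*

*(b) In the setting of Section 3.3, assume Conditions 3 and 5. Let $\{(x_t,s_t)\}$ be persistent and independent of the noise. Then Condition 6 holds in either of these cases:*

- *(i) Orthonormal bases of $V_1,\dots,V_K$, placed side by side, form a matrix whose smallest singular value is at least $c$.*
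- *(ii) $y_t=p^{(1-\delta)/2}UY_t+e_t$, where $U'U=I$, $Y_t$ follows a model (1) of fixed dimension and distribution with state $(x_t,s_t)$, and $e_t$ is independent i.i.d. noise with $p^{-1/2}\|e_t\|$ of bounded $m$-th moment.*

## Appendix A.2 Lemmas and Proofs

Let $\mathbb K$ be a field of characteristic zero, and let $w$ and $u$ be vectors of indeterminates of the same length. Let $\mathcal W_r$ consist of the operators $\sum_\beta P_\beta(w)\partial^\beta$ on $\mathbb K[w]$, where the sum is over all multi-indices and $\deg P_\beta\le r$. Only finitely many terms act on a given polynomial, and the action determines the $P_\beta$.

Equivalently, these operators are the finite sums $\sum_{|\alpha|\le r}w^\alpha\psi_\alpha(\partial)$ with $\psi_\alpha\in\mathbb K[[u]]$. The rule
$$\psi(\partial)w_j=w_j\psi(\partial)+(\partial\psi/\partial u_j)(\partial)$$
shows that $\mathcal W=\bigcup_r\mathcal W_r$ is a filtered ring. Its associated graded ring is the commutative Noetherian ring $S=\mathbb K[[u]][w]$.

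The *symbol* of $L\in\mathcal W_r$ is $\sigma(w,u)=\sum_{|\alpha|=r}w^\alpha\psi_\alpha(u)$. For a polynomial $F$, the part of $LF$ of degree $r+\deg F$ is $\sigma(w,0)$ times the leading form of $F$.

Fix nonzero linear forms $\ell_j=b_j'w$ and series $\varphi_j\in\mathbb K[[u]]$ with constant term 1, for $j=1,\dots,J$. Put
$$T_j=\varphi_j(\partial),\qquad D_j=T_j^{-1}\ell_jT_j.$$
Then $D_j\in\mathcal W_1$ has symbol $\ell_j$. Since $T_jD_j=\ell_jT_j$,
$$L\in D_j\mathcal W\quad\Longrightarrow\quad \ell_j\text{ divides }T_jLF\text{ for every polynomial }F. \tag{6}$$
If $\varphi_j$ is the formal moment generating function of a random vector $e_j$, then $T_jF(w)=EF(w+e_j)$. If $e_j$ is the noise of regime $j$ and $b_j\perp V_j$, then (6) says that every $LF$ is null in regime $j$.

**Lemma 1.** *Let $f=\ell_1\cdots\ell_J$. For every $L\in\mathcal W$ there are $N\ge1$ and $X\in\mathcal W_{NJ}$ with symbol $f^N$ such that $LX\in D_j\mathcal W$ for all $j$.*

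*Proof.* Consider the right $\mathcal W$-module $\mathcal N=\bigoplus_j\mathcal W/D_j\mathcal W$. Filter it by the images $\mathcal N_r$ of $\bigoplus_j\mathcal W_r$, with $\mathcal N_{-1}=0$. The graded module $\operatorname{gr}\mathcal N$ is a quotient of $\bigoplus_jS/\ell_jS$. Hence it is finitely generated over $S$ and annihilated by $f$. As $f$ has degree $J$, this gives
$$\mathcal N_rf\subset\mathcal N_{r+J-1}. \tag{7}$$

Let $L\in\mathcal W_a$, and let $e\in\mathcal N_a$ be the class of $(L,\dots,L)$. The spaces $(e\mathcal W\cap\mathcal N_r)/(e\mathcal W\cap\mathcal N_{r-1})$ form a graded submodule of $\operatorname{gr}\mathcal N$. Since $S$ is Noetherian, this submodule has finitely many homogeneous generators. Represent them by $eX_l\in\mathcal N_{r_l}$, with $r_l\ge0$, and choose $a'$ such that every $X_l$ lies in $\mathcal W_{a'}$.

Any element of $e\mathcal W\cap\mathcal N_r$ differs from an element of $\sum_leX_l\mathcal W_{r-r_l}$ by an element of $e\mathcal W\cap\mathcal N_{r-1}$. By induction on $r$,
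$$e\mathcal W\cap\mathcal N_r\subset e\mathcal W_{r+a'}. \tag{8}$$

Take $N=a+a'+1$. By (7), $ef^N\in\mathcal N_{a+N(J-1)}$. By (8), $ef^N=eY$ for some $Y\in\mathcal W_{a+a'+N(J-1)}=\mathcal W_{NJ-1}$. Then $X=f^N-Y$ has symbol $f^N$ and satisfies $eX=0$. ∎

**Lemma 2.** *(a) For each $J$ there is $m_J$ with the following property. If $e_1,\dots,e_J$ are random vectors in $\mathbb R^J$ with finite moments of order $m_J$, there is a polynomial $F$ with leading form $(w_1\cdots w_J)^N$, $J\le NJ\le m_J$, such that $EF(w+e_j)=0$ whenever $w_j=0$.*

*(b) If $\varphi_j(u)=\exp(u'\Sigma_ju/2)$, then $D_j=\ell_j-b_j'\Sigma_j\nabla$, and*
$$L=D_1D_2^2D_3^4\cdots D_J^{2^{J-1}}$$
*belongs to every $D_j\mathcal W$. The polynomial $L1$ is odd and has leading form $\ell_1\ell_2^2\cdots\ell_J^{2^{J-1}}$.*

*Proof.* (a) Take $\ell_j=w_j$. Let $E_N$ be the statement that some $F$ with leading form $(w_1\cdots w_J)^N$ has $w_j\mid T_jF$ for all $j$. It asserts that a finite linear system is solvable, and it involves only the coefficients of the $\varphi_j$ up to order $NJ$. So it is a first-order sentence in the language of fields, with those coefficients as constants.

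Apply Lemma 1 with $L=1$ and put $F=X1$. By (6), every field of characteristic zero, with any values of the constants, satisfies some $E_N$. The compactness theorem of first-order logic states that a set of sentences without a model has a finite subset without a model. Hence there is $N_J$ such that some $E_N$ with $N\le N_J$ always holds. Put $m_J=JN_J$, and take $\varphi_j$ to be the moment series of $e_j$ truncated at order $m_J$.

(b) The formula for $D_j$ follows from the commutation rule. Each commutator $D_iD_j-D_jD_i$ is therefore a scalar, so $D_iD_j^r\in D_j^{r-1}\mathcal W$ for $r\ge1$. Exactly $2^{j-1}-1$ factors stand to the left of $D_j^{2^{j-1}}$ in $L$. Applying the last inclusion that many times gives $L\in D_j\mathcal W$. Each factor reverses parity, and there are $2^J-1$ factors. ∎

**Lemma 3.** *(a) On polynomials of bounded degree, the following maps have norms bounded independently of the dimension: multiplication by $b'y$ and the derivative $b'\nabla$, for bounded $b$; composition with a bounded linear map; and $T:P\mapsto EP(\cdot+e)$ and $T^{-1}$, if $\|e\|$ has bounded moments up to that degree.*

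*(b) Under Condition 3, if $q=0$ or $p$ is fixed, then*
$$\zeta=n^{1/2}\sup_{0\ne L\in\mathcal L}|\hat H(L)^{1/2}-H(L)^{1/2}|/\|L\|$$
*satisfies $E\zeta^2\le C$.*

*Proof.* (a) The norm $\|P\|$ is the Frobenius norm of the symmetric coefficient tensors. Taking a tensor product with $b$, or contracting with $b$, multiplies this norm by at most $\|b\|$. Symmetrization does not increase it. A linear map $B$ multiplies the norm of a tensor of order $j$ by at most $\|B\|_2^j$. The binomial formula then bounds $T$. Since $T-I$ lowers the degree, the Neumann series for $T^{-1}$ is finite.

(b) Let $Z_t$ be the centered version of $\Phi(\bar y_t)\otimes\Phi(\bar y_{t-h})$, so that $E\|Z_t\|^\gamma\le C$. For an independent standard normal vector $\xi$,
$$EZ_t'Z_s=E\operatorname{Cov}(\xi'Z_t,\xi'Z_s\mid\xi).$$
Davydov's inequality (Fan and Yao, 2003, Proposition 2.5) bounds the absolute covariance by $8\alpha(|t-s|-h)^{1-2/\gamma}$ times the product of the conditional $L^\gamma$ norms, for $|t-s|>h$. By Jensen's inequality, the mean square of such a norm is at most $(E|\xi'Z_t|^\gamma)^{2/\gamma}\le C$. Thus $E\|\sum_tZ_t\|^2\le Cn$, which implies the claim. ∎

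For $K<j\le J$, add dummy regimes with $V_j=\{0\}$ and the noise of regime 1.

**Lemma 4.** *Let $J\ge\max(K,2)$. Assume that $E\zeta^2\le C$, that distinct true spaces are at distance at least $d$, and the following.*

*(i) $|L^*(v)|\le Cn^{1/2}\epsilon_nH(L)^{1/2}$ for all $L\in\mathcal L$ and all unit vectors $v\in\bigcup_iV_i$.*

*(ii) For every ordering of the $J$ regimes and all unit vectors $b_j\perp V_j$, there is $L\in\mathcal L$ with $\|L\|\le C$ and $H(L)=0$, such that $L^*$ is $\ell_1$ times a monomial in $\ell_2,\dots,\ell_J$. If $p$ is fixed, this is needed only for $b_j$ in a fixed orthonormal basis of $V_j^\perp$.*

*Then the procedure attains the rate $\epsilon_n$.*

*Proof.* We have $n^{1/2}H(L)^{1/2}\le(1+\zeta)\{\|L\|^2+n\hat H(L)\}^{1/2}$. So (i) gives
$$\eta:=\max_{i\le K}\hat G(V_i)\le C(1+\zeta)\epsilon_n.$$

Next let $\dim V\ge k$, put $d_j=\Delta(V,V_j)$, and order the regimes so that $d_1$ is smallest. We have $d_j=1$ for a dummy regime, and for every regime if $\dim V>k$. In the remaining cases the triangle inequality gives $d_j\ge d/2$ for $j\ge2$.

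Choose $b_j$ with $\|\Pi_Vb_j\|\ge cd_j$. One can take $c=1$, or $c=p^{-1/2}$ when $b_j$ must come from a fixed basis. Let $\xi$ be standard normal in the span of the $\Pi_Vb_j$. The event $\|\xi\|^2>2J$ has probability at most $1/2$. Each event $|b_j'\xi|<\|\Pi_Vb_j\|/(2J)$ has probability at most $0.4/J$. Hence some unit vector $v\in V$ satisfies $|b_j'v|\ge c(2J)^{-3/2}d_j$ for all $j$.

The operator in (ii) then has $|L^*(v)|\ge cd_1$ and $\|L\|^2+n\hat H(L)\le C(1+\zeta^2)$. Therefore
$$\min_{i\le K}\Delta(V,V_i)\le a\,\hat G(V)\quad\text{whenever }\dim V\ge k,\qquad a=C(1+\zeta). \tag{9}$$

With probability tending to one, $\eta\le\lambda_n^2$, $a\lambda_n<1/2$ and $\lambda_n<d/2$. On this event (9) excludes dimensions above $k$, so $\hat k=k$. Each accepted space is at distance less than $\lambda_n/2$ from a true space. Two accepted spaces cannot be that close to the same true space, so $\hat K\le K$.

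While fewer than $K$ spaces have been accepted, an unmatched $V_i$ is at distance more than $d-\lambda_n/2>\lambda_n$ from all of them, and so is feasible. The next minimizer therefore has $\hat G\le\eta$ and is accepted. By (9) it lies within $a\eta=O_p(\epsilon_n)$ of a true space. ∎

**Proof of Theorem 1.** Suppose that $V_i$ is contained in no loading space of the second model. List the other $K-1$ regimes of the first model and all regimes of the second, with spaces $U_1,\dots,U_J$ and noise vectors $\varepsilon^{(1)},\dots,\varepsilon^{(J)}$. No $U_j$ contains $V_i$. So we can choose $b_j\perp U_j$ with $A_i'b_j\ne0$.

Put $B=(b_1,\dots,b_J)$, apply Lemma 2(a) to $e_j=B'\varepsilon^{(j)}$, and let $P(y)=F(B'y)$. Then $P$ is null in all $J$ listed regimes. In the Gaussian case use Lemma 2(b) instead.

Under the second model, Condition 1 gives $E\{P(y_t)\mid y_1,\dots,y_{t-1}\}=0$ for all $t$. Under the first model the same conditional expectation equals
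$$E\{g(x_t)I_{t,i}\mid y_1,\dots,y_{t-1}\},\qquad g(x)=EP(A_ix+\varepsilon_{t,i}).$$
The leading form of $g$ is a product of the nonzero linear forms $b_j'A_ix$, so $g\neq0$. This contradicts Condition 2 and proves (a).

For (b), apply (a) in both directions to get $V_i\subset\tilde V_j\subset V_{i'}$. Equal dimensions force $V_i=\tilde V_j=V_{i'}$. The same holds with the two models exchanged. ∎

**Proof of Theorem 2.** We verify Lemma 4 with $J=\max(K,2)$ and $\epsilon_n=n^{-1/2}$.

For (ii), apply Lemma 1 to regimes $2,\dots,J$ with $L=D_1$. For each $a\ge0$, the operator $D_1X\ell_2^a$ lies in every $D_j\mathcal W$ and has symbol $\ell_1(\ell_2\cdots\ell_J)^N\ell_2^a$. There are finitely many orderings and choices of basis vectors. Hence, for all large $m$, we can choose $a$ in each case so that the symbol has degree $m$.

Delete the terms with $|\beta|>q$. This does not change the action on polynomials of degree at most $q$. By (6), the truncated operator has $H=0$. It has the required $L^*$, and its norm is bounded because there are finitely many cases.

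For (i), fix $m$. By stationarity, $H$ is a quadratic form that does not depend on $n$. Let $\mathcal K_q$ be its null space when the second tuning integer is $q$. Truncation maps $\mathcal K_{q+1}$ into $\mathcal K_q$. For fixed $q$, the images of $\mathcal K_{q'}$ in $\mathcal K_q$ decrease with $q'$. By finite dimensionality they eventually equal a space $\mathcal K_q^\infty$. It follows that truncation maps $\mathcal K_{q+1}^\infty$ onto $\mathcal K_q^\infty$.

Each element of $\mathcal K_0^\infty$ therefore extends to some $L\in\mathcal W_m$ whose truncations all lie in the $\mathcal K_q$. This operator satisfies
$$E\{(LF)(\bar y_t)\,W(\bar y_{t-h})\}=0\quad\text{for all polynomials }F,W\text{ and all }h\le h_0. \tag{10}$$

Fix $i\le K$. For each true regime $j\ne i$, choose $\ell_j$ that vanishes on $V_j$ but not identically on $V_i$. Apply Lemma 1 to $L$ and these regimes; if $K=1$, take $X=f=1$. The polynomial $P=LX1$ is null in every true regime $j\ne i$. By (10) and Condition 4, it is null in regime $i$ as well.

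The part of $P$ of degree $m+N\deg f$ is $L^*f^N$, and this must then vanish on $V_i$. Since $f$ does not vanish identically there, $L^*=0$ on $V_i$.

For all large $q$, the image of $\mathcal K_q$ in $\mathcal K_0$ is $\mathcal K_0^\infty$. So the linear map $L\mapsto L^*|_{V_i}$ vanishes on the null space of $H$. In finite dimension this implies $|L^*(v)|\le CH(L)^{1/2}$ for unit vectors $v\in V_i$, which is (i). ∎

**Proof of Theorem 3.** A unit vector $v\in V_i$ can be written as $p^{-1/2}A_ix$ with $\|x\|\le Cp^{\delta/2}$. For $P\in\mathcal L$, the value $P^*(v)$ is the degree-$m$ part of $g_i$ evaluated at $x$. By Condition 6,
$$|P^*(v)|\le\|g_i\|\,\|x\|^m\le Cp^{m\delta}\|\Gamma(P)\|.$$
This is (i) of Lemma 4.

For (ii) in case (A), take $P=T^{-1}(\ell_1\cdots\ell_J)$, where $T$ is smoothing by the common rescaled noise. In case (B), take the polynomial of Lemma 2(b) with covariance matrices $\Sigma_j/p$, whose norms are bounded by Condition 3. In both cases $P$ is null in every regime and has the required leading form. Lemma 3(a) gives $\|P\|\le C$. All constants depend only on $k$, $J$, $h_0$ and the constants in the conditions. ∎

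**Proof of Proposition 1.** (a)(i) The polynomial $\tilde g(x)=E\{g(x_t)\mid x_{t-1}=x\}$ is nonzero, because the coefficient matrix is nonsingular. Let $\Omega=\operatorname{Var}(x_t)$. Then
$$E\{\tilde g(x_t)e^{v'x_t}\}=R(v)e^{v'\Omega v/2},$$
where $R(v)=E\tilde g(x_t+\Omega v)$ is a nonzero polynomial. Put $\pi_j=P(s_t=i,s_{t-1}=j)$. The formal generating series of the moments $E\{g(x_t)I_{t,i}y_{t-1}^\beta\}$ is
$$\sum_j\pi_jR(A_j'u)c_j(u),\qquad c_j(0)=1.$$

Let $R_0$ be the nonzero homogeneous part of $R$ of lowest degree. The part of the series of that degree is $\sum_j\pi_jR_0(A_j'u)$. If $R_0$ is constant, this is nonzero because $\sum_j\pi_j>0$. Otherwise it is nonzero because the vectors $A_j'u$ vary independently. So one of the moments is nonzero.

(a)(ii) The indicator $I_{t,i}$ is a function of the past, and the Kalman filter shows that $x_t$ is Gaussian given the past. Given $y_1,\dots,y_{t-2}$, its conditional covariance is fixed and its conditional mean is an affine function of $y_{t-1}$ of rank $k$. So $E\{g(x_t)\mid y_1,\dots,y_{t-1}\}$ is a nonzero polynomial in $y_{t-1}$. Since $y_{t-1}$ has a conditional density, it is almost surely nonzero.

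(b) It suffices to find a polynomial $W$ of degree at most $m$ with the same $g_1,\dots,g_K$ as $P$ and with
$$\|W\|\le Cp^{m\delta/2}\max_i\|g_i\|.$$
Indeed, the average of $E\{P(\bar y_t)W(\bar y_{t-h})\}$ then equals the left side of (5), and it is at most $\|\Gamma(P)\|\|W\|$.

In case (i) there are bounded linear maps $E_j:\mathbb R^p\to V_j$ that are the identity on $V_j$ and zero on the other loading spaces. Let $f_j$ be the restriction of $T_jP$ to $V_j$. Then $\|f_j\|\le Cp^{m\delta/2}\|g_j\|$.

Under (A) the $f_j$ have a common value $f_0$ at the origin, and we take
$$W=T^{-1}\Big\{f_0+\sum_j(f_j\circ E_j-f_0)\Big\}.$$
Under (B), consider the following map on tuples of odd polynomials:
$$(\tilde f_j)_j\mapsto\Big(\big\{T_i\textstyle\sum_j\tilde f_j\circ E_j\big\}\big|_{V_i}\Big)_i.$$
It is the identity plus a bounded map that lowers the degree, so it has a bounded inverse. Take $W=\sum_j\tilde f_j\circ E_j$ for the preimage of $(f_j)_j$.

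In case (ii), let $T$ be smoothing by $p^{-1/2}e_t$, and put $R(w)=(TP)(p^{-\delta/2}Uw)$. Then $g_i(x)=E\{R(Y_t)\mid x_t=x,s_t=i\}$. The map $R\mapsto(g_i)_i$ is a fixed linear map between finite-dimensional spaces. So some $\tilde R$ has the same image and satisfies $\|\tilde R\|\le C\max_i\|g_i\|$. Take $W=T^{-1}\{\tilde R(p^{\delta/2}U'\cdot)\}$. ∎

**Proof of Theorem 4.** We construct a fixed model $Y_t$ and rotations $O_\phi$ with $\|O_\phi-I\|_2\le|\phi|$. The pairs of times $(1,2),(3,4),\dots$ are independent and identically distributed. We need two properties.

- **(P1)** The state is persistent with $h=1$.
- **(P2)** The vector $Y=(Y_1,Y_2)$ is centered and satisfies $E\|Y\|^r\le(Cr)^{r/2}$ for $r\ge1$. Its moments of order below $2m$ are unchanged when $O_\phi$ is applied to both components.

In both constructions the two states of a pair have the same marginal distribution. The terms of (5) that link different pairs are then squares, and at least half of the terms lie within a pair. So (P1) follows if the within-pair term is positive for every nonzero tuple $(g_i)$.

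The rotation will be multiplication of complex coordinates by $e^{\mathrm i\phi}$. It multiplies a monomial with $a$ unconjugated and $b$ conjugated factors by $e^{\mathrm i(a-b)\phi}$. For (P2), such a monomial must have mean zero when $a\ne b$ and $a+b<2m$.

*Case (A).* Work in $\mathbb C^k$ and put $Y_1=Y_2=e^{\mathrm i\pi s/K}x$. Here $s$ is uniform on $\{1,\dots,K\}$, and $x$ is independent and uniform on $[-1,1]^k$. Property (P1) is immediate. The distribution is invariant under multiplication by $e^{\mathrm i\pi/K}$. So a monomial has mean zero unless $2K$ divides $a-b$, which gives (P2).

*Case (B).* First let $k=1$ and work in $\mathbb C$. Let $\omega$ equal $1$ in regime 1 and $\mathrm i$ in regime 2, each with probability $1/2$. Let the factor $\xi$ be independent of $\omega$ and symmetric, with
$$P(\xi^2=1/2)=20/21,\qquad P(\xi^2=11)=1/21.$$
Then $E\xi^2=1$ and $E\xi^4=6$. The state $X=\omega\xi$ takes eight values. Put $\kappa=-1+\mathrm i$ and
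$$Y_t=\omega_t(\xi_t+\kappa^{1/2}Z_t),$$
where the $Z_t$ are independent real standard normal variables. The noise is Gaussian, and its covariance matrix depends on the regime.

The conditional moments $h_a(X_t)=E(Y_t^a\mid X_t)$ are
$$h_1=\omega\xi,\qquad h_2=\omega^2(\xi^2+\kappa),\qquad h_3=\omega^3(\xi^3+3\kappa\xi),\qquad h_4=\xi^4+6\kappa\xi^2+3\kappa^2.$$
The choice of $\kappa$ gives $Eh_4=6+6\kappa+3\kappa^2=0$.

Let $\psi\in\mathbb R^7$ list the real and imaginary parts of $h_1,h_2,h_3$, followed by $\xi^2-1$. It is centered. The parts of $h_2$ are $\omega^2(\xi^2-1)$ and $\omega^2$. The parts of $h_1$ and $h_3$ span the odd cubics in each regime. Hence $1$ and the entries of $\psi$ form a basis of the pairs of cubic polynomials in $\xi$, that is, of all functions of $X$. In particular $\Omega=E\psi\psi'$ is nonsingular.

For a small $\tau>0$, give $(X_1,X_2)$ the density
$$1+\tau\,\psi(X_1)'\Omega^{-2}\psi(X_2)$$
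with respect to the product of the marginals. Then $E\psi(X_1)\psi(X_2)'=\tau I_7$. For $g=a_0+a'\psi$ we obtain $Eg(X_1)g(X_2)=a_0^2+\tau\|a\|^2$, which gives (P1).

Multiplying $X$ by $\mathrm i$ preserves its distribution and multiplies $h_a$ by $\mathrm i^a$. It therefore acts on $\psi$ by an orthogonal matrix that commutes with $\Omega$, and it preserves the joint density. Since $Z_t$ is symmetric, the distribution of $Y$ is invariant under multiplication by $\mathrm i$.

For (P2) it remains to treat $(a,b)=(4,0)$ and its conjugate. We have $EY_1^4=EY_2^4=Eh_4=0$. For $a=1,2,3$,
$$EY_1^aY_2^{4-a}=Eh_a(X_1)h_{4-a}(X_2)=\tau(1+\mathrm i^2)I(a=2)=0.$$

For $k>1$, append $k-1$ real coordinates that $O_\phi$ leaves fixed. Let them be further factors, uniform on $[-1,1]^{k-1}$, constant within each pair and independent of everything else. Property (P2) is preserved by independence, and (P1) follows by conditioning on these factors.

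*Embedding.* Regard $Y_t$ as a real vector. Take a matrix $U$ with $p$ rows, orthonormal columns and entries of size at most $Cp^{-1/2}$. Let the $N_t$ be independent standard normal vectors. For a small fixed $\theta_0>0$, put $\theta=\theta_0p^{-\delta}$ and define model $\phi$ by
$$y_t=p^{1/2}U(\theta^{1/2}O_\phi Y_t+N_t).$$
Conditions 1, 3 and 5 hold, and the noise covariance matrices have bounded entries. Condition 6 follows from (P1) and Proposition 1(b)(ii). All constants are free of $\phi$, $n$, $p$ and $\delta$.

*Comparison.* We use the moment expansion of the $\chi^2$ divergence, as in Bandeira, Niles-Weed and Rigollet (2020) and Wu and Yang (2020); see also Balanov, Bendory and Edidin (2026). Write $Y^\phi$ for the rotated pair, and $M_r(\phi)=E(Y^\phi)^{\otimes r}$. The density of $\theta^{1/2}Y^\phi+N$ relative to the standard normal distribution $\mu$ is
$$\Lambda_\phi(w)=E\exp\big(\theta^{1/2}w'Y^\phi-\theta\|Y\|^2/2\big).$$
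Since $EY=0$, Jensen's inequality gives $\Lambda_0\ge\exp(-\theta E\|Y\|^2/2)\ge c$.

For an independent copy $\tilde Y$, we have $\int\Lambda_\phi\Lambda_{\phi'}\,d\mu=E\exp\{\theta(Y^\phi)'\tilde Y^{\phi'}\}$. Expanding the exponential, which converges absolutely for small $\theta_0$, gives
$$\int(\Lambda_\phi-\Lambda_0)^2d\mu=\sum_{r\ge0}\frac{\theta^r}{r!}\|M_r(\phi)-M_r(0)\|^2.$$
By (P2) the terms with $r<2m$ vanish. For the others,
$$\|M_r(\phi)-M_r(0)\|\le r|\phi|\,E\|Y\|^r,\qquad (E\|Y\|^r)^2/r!\le C^r.$$
For small $\theta_0$ the sum is therefore at most $C\phi^2\theta^{2m}$. Hence the Kullback–Leibler divergence between the two distributions of the whole sample is at most $Cn\phi^2p^{-2m\delta}$.

Take $\phi=c_0\min(1,p^{m\delta}n^{-1/2})$, with $c_0\le\pi/(2K)$ small. By Pinsker's inequality, models $0$ and $\phi$ are within total variation distance $1/2$. Every loading space of one is at distance at least $\sin\phi$ from every loading space of the other. So the two events $\{\min_i\Delta(\hat V,V_i)<\tfrac12\sin\phi\}$, one for each model, are disjoint. One of them has probability at most $3/4$ under its own model, which proves (c). ∎
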